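# Sharp limits of the singular value test for the covariance extension equation, with applications to model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scalar analytic interpolation, the rank of the solution $P$ of the covariance extension equation equals the degree of the interpolant. Cui and Lindquist proposed using the approximate rank of $P$ to detect when a model can be reduced. We determine what this test can guarantee. The spectral density $\Phi$ can always be approximated by one of degree at most $r$ with $L^1$ error at most $50\|\Phi\|_\infty\lambda_{r+1}^{1/(2r+1)}$, where $\lambda_{r+1}$ is the first discarded singular value. For densities between $1/2$ and $3/2$, we construct examples that attain this rate up to an absolute constant, and we find the exact limit of the worst-case error as $r\to\infty$. In the uniform norm the test guarantees nothing: every list of singular values in $(0,1)$ occurs for a model whose log-spectrum is approximated by no model of lower degree better than by a constant.

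## 1 Introduction

Spectral estimation and robust control often call for a positive real function of low degree with prescribed values. In the scalar case one is given distinct nodes $z_0=\infty,z_1,\dots,z_m$ outside the closed unit disc, and one seeks a real, rational, strictly positive real function $f$ such that
$$
\frac{f^{(i)}(z_j)}{i!}=v_{ji},\qquad j=0,\dots,m,\quad i=0,\dots,n_j-1. \tag{1}
$$
The degree of $f$ must be at most $n:=\sum_j n_j-1$. The data are self-conjugate, and $f(\infty)=\frac12$. At infinity, derivatives are taken in the variable $z^{-1}$.

A single node gives Kalman's rational covariance extension problem [1–3], and simple nodes give Nevanlinna–Pick interpolation with degree constraint [4]. The solutions are parameterized by their spectral zeros. Byrnes and Lindquist [5] introduced the *Covariance Extension Equation* (CEE) for the first problem and proved that its solution $P$ satisfies
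$$
\operatorname{rank}P=\deg f. \tag{2}
$$
Lindquist [6] extended the equation to simple nodes, and Cui and Lindquist [7] extended it to the general problem (1).

One advantage claimed for the CEE in [7, Sections 6.1 and 6.3] is an approximate form of (2). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $P$. If $\lambda_{r+1}$ is small, it should be possible to reduce the model to degree $r$. The same test is used in [8, 9]. It is supported by numerical examples, but we know of no error estimate for it.

In this paper we determine how far (2) can be made quantitative. Let $\Phi=2\operatorname{Re}f$ be the spectral density on the unit circle, and let $d_r$ be its $L^1$ distance to the densities of degree at most $r$. The reduced model need not satisfy (1) exactly. We prove that, for $r\ge1$,
$$
d_r\le 50\,\|\Phi\|_\infty\,\lambda_{r+1}^{1/(2r+1)}, \tag{3}
$$
regardless of $n$, the nodes and the spectral zeros.

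The rate in (3) cannot be improved. Fix $0<\gamma\le\frac12$ and $0<t\le1$, and consider all problems, of any size, with
$$
\|\Phi-1\|_\infty\le\gamma,\qquad \lambda_{r+1}\le\gamma^2t^{2r+1}.
$$
For every $r\ge1$, the supremum of $d_r$ over these problems lies between $\gamma t/7$ and $50\gamma t$. As $r\to\infty$, it converges to
$$
\frac{4\gamma}{\pi}\arctan t .
$$
A threshold on $\lambda_{r+1}$ must therefore be exponentially small in $r$ to guarantee a fixed improvement on the trivial bound $d_r\le\gamma$. The lower bounds persist if the reduced model may have any prescribed degree $N\ge r$. They also persist if all poles and spectral zeros must lie in a small disc about the origin.

Section 2 recalls the CEE and expresses its singular values through a weighted Hankel operator. Section 3 constructs a reduced model, and Section 4 constructs the examples. The main theorems follow in Section 5. Section 6 treats the uniform norm and unbounded families of densities, and compares the results with earlier error bounds.

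## 2 The Covariance Extension Equation

Let $\mu$ be normalized Lebesgue measure on the unit circle $\mathbb T$. Function norms refer to $\mu$, and $|\cdot|$ is the Euclidean norm. A *density of degree at most $r$* is a quotient of two positive even trigonometric polynomials of degree at most $r$. Equivalently, it is $2\operatorname{Re}\hat f$ for a real rational $\hat f$ of degree at most $r$ that is analytic with positive real part in $|z|\ge1$. We set
$$
d_r:=\inf\{\|\Phi-\Psi\|_1 : \Psi\text{ is a density of degree at most }r\}.
$$
Note that $\|\Phi-\Psi\|_1$ bounds the error in every covariance lag.

A Schur polynomial $a(z)=z^n+a_1z^{n-1}+\dots+a_n$ is real and has all its zeros in the open unit disc. We also write $a=(a_1,\dots,a_n)'$ and $a_*(z)=z^na(z^{-1})$. Let $h=(1,0,\dots,0)'$, and let $J$ be the matrix with ones on the superdiagonal and zeros elsewhere.

Given a Schur polynomial $\sigma$ of degree $n$, set $\Gamma=J-\sigma h'$. The CEE is
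$$
P=\Gamma(P-Phh'P)\Gamma'+g(P)g(P)',\qquad g(P)=u+U\sigma+U\Gamma Ph,
$$
where $(u,U)$ is determined by the data (1). By an *instance* we mean data with positive definite generalized Pick matrix, together with a choice of $\sigma$.

We use the following facts from [7, Section 2 and Theorems 1–2]; see also [8, Section III]. For each instance, the CEE has a unique solution $P\ge0$ with $h'Ph<1$. It yields the unique interpolant whose density has the form
$$
\Phi=|v|^2\ \text{ on }\mathbb T,\qquad v:=\rho\,\frac{\sigma_*}{a_*}, \tag{4}
$$
with $\rho>0$ and $a$ a Schur polynomial of degree $n$. Moreover, $\|v\|_2=1$, $\operatorname{rank}P=\deg v=\deg f$, and
$$
P=FPF'+kk',\qquad F=J-ah',\quad k=\rho(\sigma-a). \tag{5}
$$
We put $\lambda_j=0$ for $j>n$.

Conversely, every $v$ of the form (4) with $\|v\|_2=1$ comes from an instance. Indeed, take the positive real $f$ with density $|v|^2$, and read off its values at any admissible $n+1$ nodes, counted with multiplicity. By (5), $P$ does not depend on these nodes. To give an example, it therefore suffices to give $a$ and $\sigma$.

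Let $\Lambda(z)=(1,z,\dots,z^{n-1})$. Direct multiplication gives $\Lambda(z)(I-zF)=a_*(z)h'$, so
$$
a_*(z)\,h'(I-zF)^{-1}=\Lambda(z),\qquad v(z)=\rho+zh'(I-zF)^{-1}k. \tag{6}
$$
Set $x(z):=(I-zF)^{-1}k$. The resolvent identity and (5) give
$$
a_*(\xi)\,\frac{v(z)-v(\xi)}{z-\xi}=\Lambda(\xi)x(z),\qquad P=\int xx^*\,d\mu . \tag{7}
$$

Let $\Pi_+$ and $\Pi_-$ be the orthogonal projections of $L^2$ onto $H^2$ and onto $H^2_-:=L^2\ominus H^2$. For $A,w\in H^\infty$, define
$$
L(A,w):H^2_-\to H^2,\qquad y\mapsto A\,\Pi_+(wy).
$$
For a bounded operator $L$, let $s_{r+1}(L)$ be its distance to the operators of rank at most $r$.

**Proposition 1.** *For every instance, $\lambda_j=s_j(L(a_*,v))^2$. Moreover, $s_j(L(A,w))$ is continuous in $(A,w)$ in the uniform norm.*

*Proof.* By (6), $L(a_*,v)$ maps $z^{-i-1}$ to $\Lambda(z)F^ik$. Apart from zero rows, its matrix is therefore $[k,Fk,F^2k,\dots]$. By (5), this matrix times its transpose is $P$. Continuity follows from bilinearity and the bound $\|L(A,w)\|\le\|A\|_\infty\|w\|_\infty$. ∎

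## 3 Constructing a reduced model

The weight $a_*$ can be extremely small on most of the circle. We shall use only that it is real and that $\log|a_*|$ has mean zero on every circle $|z|=s\le1$. Throughout this section, $r\ge1$, $\lambda:=\lambda_{r+1}>0$, and
$$
\delta^2:=22(r+1)^4\lambda .
$$
The first proof selects interpolation points by the maximal-volume principle; see [10].

**Proposition 2.** *There are polynomials $p,q$ of degree at most $r$ with coefficients in $\mathbb R^{r+1}$, with $q$ nowhere zero, and a positive even trigonometric polynomial $T$ of degree at most $r$, such that*
$$
\int\frac{|qv-p|^2}{T}\,d\mu\le\delta^2,\qquad \int\log\frac{|q|^2}{T}\,d\mu\ge0. \tag{8}
$$

*Proof.* Let $s^2=r/(r+1)$. Let the columns of the $n\times r$ matrix $V$ be orthonormal eigenvectors of $P$ for $\lambda_1,\dots,\lambda_r$. The entries of $\Lambda(\xi)V$ are linearly independent polynomials.

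Choose $\xi_1,\dots,\xi_r$ on the circle $|\xi|=s$ to maximize the modulus of the determinant with rows $\Lambda(\xi_i)V$. The maximum is positive. By Cramer's rule, for each $\xi$ on that circle there are numbers $c_i$ with $|c_i|\le1$ such that
$$
y:=\Lambda(\xi)-\sum_{i=1}^rc_i\Lambda(\xi_i)
$$
satisfies $yV=0$. On this circle $|\Lambda|^2\le(1-s^2)^{-1}=r+1$. Hence (7) gives
$$
\|yx\|_2^2=yPy^*\le\lambda|y|^2\le(r+1)^3\lambda. \tag{9}
$$

Set $\tau(z)=\prod_i(z-\xi_i)$. By (7) again,
$$
(z-\xi)\tau(z)\,yx(z)=q_\xi(z)v(z)-p_\xi(z), \tag{10}
$$
where $p_\xi$ and
$$
q_\xi(z)=a_*(\xi)\tau(z)-(z-\xi)\sum_i c_ia_*(\xi_i)\frac{\tau(z)}{z-\xi_i}
$$
are scalar polynomials of degree at most $r$. In particular, $q_\xi(\xi)=a_*(\xi)\tau(\xi)$.

Define $T(z)=|\tau(z)|^2+|\tau(\bar z)|^2$ for $z\in\mathbb C$. On $\mathbb T$ this is a positive even trigonometric polynomial of degree at most $r$. For a complex polynomial $\tilde q$ of degree at most $r$, put
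$$
\mathcal N(\tilde q)^2:=\min_{\deg\tilde p\le r}\int\frac{|\tilde qv-\tilde p|^2}{T}\,d\mu .
$$
Since $\deg v>r$, this is a Hilbert norm. It is invariant under conjugation of coefficients, because $v$ is real and $T$ is even. It therefore has a real orthonormal basis $q_0,\dots,q_r$, and the corresponding minimizers $p_0,\dots,p_r$ are real.

Collect these polynomials in vectors $q$ and $p$. Then
$$
\int\frac{|qv-p|^2}{T}\,d\mu=r+1.
$$
The vector $q$ has no zeros, since the span of its components contains the constant $1$.

By (9) and (10), $\mathcal N(q_\xi)^2\le4(r+1)^3\lambda$. Expanding $q_\xi$ in the orthonormal basis and using the Cauchy–Schwarz inequality, we obtain
$$
|a_*(\xi)\tau(\xi)|^2=|q_\xi(\xi)|^2\le4(r+1)^3\lambda\,|q(\xi)|^2 .
$$
Adding the same inequality at $\bar\xi$ yields
$$
|a_*(\xi)|^2\,T(\xi)\le8(r+1)^3\lambda\,|q(\xi)|^2,\qquad|\xi|=s. \tag{11}
$$

Write $\langle\cdot\rangle_s$ for the mean over $|z|=s$. Both $|q(z)|^2$ and $|z|^{2r}T(1/z)$ are sums of squared moduli of polynomials, so their logarithms are subharmonic. Consequently,
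$$
\langle\log|q|^2\rangle_s\le\langle\log|q|^2\rangle_1,\qquad
\langle\log T\rangle_s\ge\langle\log T\rangle_1+2r\log s\ge\langle\log T\rangle_1-1 .
$$
Taking logarithms in (11) and averaging, with $\langle\log|a_*|\rangle_s=0$, gives
$$
\int\log\frac{|q|^2}{T}\,d\mu\ge-\log\big(8e(r+1)^3\lambda\big).
$$
Finally, multiply $p$ and $q$ by $(8e(r+1)^3\lambda)^{1/2}$. Since $8e<22$, (8) follows. ∎

The first inequality in (8) is useful where $|q|^2/T$ is not too small. The next proposition bounds the measure of the remaining set. It is an inequality of Remez type; compare [11]. Its proof adapts the classical harmonic measure proof of Kolmogorov's weak-type inequality [12, Chapter III].

**Proposition 3.** *Let $Q$ and $T$ be positive trigonometric polynomials of degree at most $r$ with $\int\log(Q/T)\,d\mu\ge0$. Then, for all $s>0$,*
$$
\mu\{Q/T\le s^{2r}\}\le\frac4\pi\arctan s .
$$

*Proof.* We may assume $s<1$. By the Fejér–Riesz theorem, $Q/T=|G|^{2r}$ on $\mathbb T$, where
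$$
G(z)=c\prod_{j=1}^r\Big(\frac{1-\alpha_jz}{1-\beta_jz}\Big)^{1/r},\qquad|\alpha_j|,|\beta_j|<1,\quad c>0 .
$$
The hypothesis says that $c\ge1$.

Each fraction maps the closed unit disc onto a closed disc, or a point, that does not contain $0$. Its argument therefore ranges over an interval of length less than $\pi$. The same is true of $\arg G$, which is the average of these arguments. After multiplying $G$ by a unimodular constant, we thus have $\operatorname{Re}G>0$ on the closed disc and $|G(0)|\ge1$.

For $\operatorname{Re}w>0$, let $H(w)=\arg\frac{w+is}{w-is}\in(0,\pi)$. This is the angle subtended at $w$ by the segment $[-is,is]$. The function $H$ is harmonic, and $H(w)\ge\pi/2$ when $|w|\le s$. When $|w|\ge1$,
$$
H(w)=\arctan\frac{2s\operatorname{Re}w}{|w|^2-s^2}\le2\arctan s .
$$
The mean value property now gives
$$
\frac\pi2\,\mu\{|G|\le s\}\le\int H(G)\,d\mu=H(G(0))\le2\arctan s. \qquad∎
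$$

For $t>0$, we take as reduced model
$$
\Psi_t:=\frac{|p|^2+t^{2r}T}{|q|^2+t^{2r}T}. \tag{12}
$$
This is a density of degree at most $r$. Define
$$
\omega_r(t):=\frac4\pi\int_0^\infty\frac{ds}{(1+s^2)\,(1+(s/t)^{2r})}.
$$
Since $\int_0^\infty(1+s^{2r})^{-1}ds=\frac{\pi}{2r}\big/\sin\frac{\pi}{2r}\le\frac\pi2$, and by dominated convergence,
$$
\omega_r(t)\le2t,\qquad\lim_{r\to\infty}\omega_r(t)=\frac4\pi\arctan t. \tag{13}
$$

**Proposition 4.** *If $\|\Phi-1\|_\infty\le\gamma$, then for every $t>0$,*
$$
\|\Phi-\Psi_t\|_1\le\gamma\,\omega_r(t)+2\,\frac{\delta}{t^r}\sqrt{(1+\gamma)\,\omega_r(t)}+\frac{\delta^2}{t^{2r}}. \tag{14}
$$

*Proof.* Set
$$
\chi=\frac{t^{2r}T}{|q|^2+t^{2r}T},\qquad\eta=\frac{|qv-p|}{t^r\sqrt T}.
$$
Since $\big||p|^2-\Phi|q|^2\big|\le2\sqrt\Phi\,|q|\,|qv-p|+|qv-p|^2$, formula (12) gives
$$
|\Psi_t-\Phi|\le\chi\,|1-\Phi|+2\eta\sqrt{\Phi\chi}+\eta^2 . \tag{15}
$$
By (8), $\|\eta\|_2\le\delta/t^r$. Put $\psi(s)=(1+(s/t)^{2r})^{-1}$. Proposition 3 and integration by parts give
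$$
\int\chi\,d\mu=\int_0^\infty\mu\{|q|^2/T\le s^{2r}\}\,(-\psi'(s))\,ds\le\omega_r(t).
$$
Now integrate (15) and apply the Cauchy–Schwarz inequality to the middle term. ∎

## 4 Hiding a frequency band

We next show that an exceptional set of the size allowed by Proposition 3 does occur. For $0<t<1$, put
$$
\alpha=4\arctan t,\qquad I=\{e^{i\theta}:|\theta|\le\alpha\}.
$$
Then
$$
t\le\mu(I)=\frac4\pi\arctan t\le\frac{4t}\pi .
$$

The proof below bounds a singular value by means of a rational function that is small on $I$. This device is familiar from matrices with displacement structure [13]. The additional step here is to choose the denominator $a_*$ so that it compensates for the size of that function on the rest of the circle.

**Proposition 5.** *Let $\Phi_0$ be a smooth, positive, even, nonconstant function of mean one that equals a constant $c$ outside $I$. Put*
$$
K=\max_{\mathbb T}\frac{(\Phi_0-c)^2}{\Phi_0}.
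$$
*For every $r\ge1$ and $\varepsilon>0$ there is an instance with $n>r$ and $P>0$, with all zeros of $a$ and $\sigma$ in $|z|<\varepsilon$, such that*
$$
\|\Phi-\Phi_0\|_\infty<\varepsilon,\qquad\lambda_{r+1}<128\,K\,t^{2r+1}.
$$

*Proof.* We first construct a real rational function $R$ of degree at most $r$, without zeros or poles in the closed disc, such that
$$
R(0)=1,\qquad|R|^2\le8t^{2r}\ \text{ on }I. \tag{16}
$$
Let $C_r$ be the Chebyshev polynomial of degree $r$, and set
$$
X(z)=i\cot\frac\alpha2\cdot\frac{1-z}{1+z},\qquad\text{so that}\qquad X(e^{i\theta})=\frac{\tan(\theta/2)}{\tan(\alpha/2)}.
$$
All zeros and poles of $C_r(X)$ lie on $\mathbb T$, and $X(0)=\frac12(i/t+t/i)$. By Jensen's formula,
$$
\exp\int\log|C_r(X)|\,d\mu=|C_r(X(0))|\ge\tfrac12(t^{-r}-t^r).
$$
The function $s\mapsto\log(1+e^s)$ is convex and increasing, so
$$
\exp\int\log\big(1+C_r(X)^2\big)\,d\mu\ge1+\tfrac14(t^{-r}-t^r)^2>\tfrac14t^{-2r}.
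$$

The function $Q=(1+C_r(X)^2)\cos^{2r}(\theta/2)$ is a positive even trigonometric polynomial of degree at most $r$. Let $T=\cos^{2r}(\theta/2)+\epsilon_0$. By monotone convergence, the geometric mean of $Q/T$ exceeds $t^{-2r}/4$ when $\epsilon_0>0$ is small. Moreover, $Q/T\le2$ on $I$. The outer spectral factor of $Q/T$, divided by its value at $0$, therefore satisfies (16).

Next, let $v_0$ be the outer function with $|v_0|^2=\Phi_0$ and $v_0(0)>0$. It is real, continuous and zero-free on the closed disc. On $\mathbb T$, set
$$
\phi:=v_0-\frac{c}{\overline{v_0}}=\frac{\Phi_0-c}{\overline{v_0}} .
$$
Then $\phi$ vanishes outside $I$, and $|\phi|^2\le K$. For $y\in H^2_-$ we have $y/\overline{v_0}\in H^2_-$, and hence $\Pi_+(v_0y)=\Pi_+(\phi y)$.

Put $A_0=(1-z)R$ and $Y=R\phi y$. Splitting $Y=\Pi_+Y+\Pi_-Y$ gives
$$
L(A_0,v_0)y=(1-z)\,\Pi_+Y+A_0\,\Pi_+\big(R^{-1}\Pi_-Y\big).
$$
The last term factors through the Hankel operator of $1/R$, so it has rank at most $r$ by Kronecker's theorem. For the first term we use the identity
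$$
(1-z)\,\Pi_+Y=\Pi_+\big((1-z)Y\big)+\int zY\,d\mu .
$$
On $I$ we have $|1-z|\le2\sin(\alpha/2)\le2\min(1,2t)\le2\sqrt{2t}$. It follows that
$$
\begin{aligned}
s_{r+1}(L(A_0,v_0))&\le\|(1-z)R\phi\|_\infty+\|R\phi\|_2\\
&\le\sqrt{8K}\,t^r\Big(2\sqrt{2t}+2\sqrt{t/\pi}\Big)<\sqrt{128K}\;t^{r+1/2}.
\end{aligned} \tag{17}
$$

It remains to pass to polynomials. Consider a real analytic function on the disc that is continuous and zero-free on the closed disc and positive at $0$. Any such function is a uniform limit of real polynomials without zeros in $|z|\le1/\varepsilon$. To see this, approximate its logarithm by a real polynomial $\ell$ and take $(1+\ell/j)^j$ with $j$ large.

Apply this to $(1-sz)R$, with $s<1$ close to $1$, and normalize at $0$. We obtain a polynomial $a_*$ with $a_*(0)=1$ that is as close to $A_0$ as we wish. With $a_*$ fixed, approximate $a_*v_0$ in the same way by a polynomial $S$. After an arbitrarily small change, $S$ is also coprime to $a_*$ and has degree $n>\max(r,\deg a_*)$.

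Set $\sigma_*=S/S(0)$, and let $v$ be $S/a_*$ divided by its $L^2$ norm. Reversing $a_*$ and $\sigma_*$ at degree $n$ gives Schur polynomials with all zeros in $|z|<\varepsilon$. The resulting instance has $\operatorname{rank}P=\deg v=n$. Since $\|v_0\|_2=1$, the pair $(a_*,v)$ can be made uniformly as close to $(A_0,v_0)$ as we wish. Proposition 1 and the strict inequality in (17) complete the proof. ∎

We shall fill the band with a square wave. For a positive integer $M$, let $W_M=\operatorname{sign}\cos(M\pi\theta/\alpha)$ on $I$, and $W_M=0$ elsewhere. This function is even and has mean zero.

**Proposition 6.** *For every $c\in\mathbb R$, every $\gamma>0$ and every density $\Psi$ of degree at most $N$,*
$$
\int_I|c+\gamma W_M-\Psi|\,d\mu\ge\gamma\,\mu(I)\Big(1-\frac NM\Big).
$$

*Proof.* Let $\psi$ be $(\Psi-c)/\gamma$ truncated to $[-1,1]$. Truncation does not increase the distance to $W_M$. A nonconstant $\Psi$ takes each value at most $2N$ times, so $\psi$ has total variation at most $4N$.

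The primitive of $W_M$ that vanishes at $-\alpha$ also vanishes at $\alpha$, and its modulus is at most $\alpha/(2M)$. Integration by parts therefore gives $\left|\int\psi W_M\,d\mu\right|\le\mu(I)N/M$. Hence
$$
\int_I|W_M-\psi|\,d\mu\ge\int_I(W_M-\psi)W_M\,d\mu\ge\mu(I)\Big(1-\frac NM\Big). \qquad∎
$$

## 5 Main theorems

**Theorem 1.** *Let $r\ge1$ and $\gamma>0$. Every instance with $\|\Phi-1\|_\infty\le\gamma$ satisfies*
$$
d_r\le50\,\gamma\left(\frac{\lambda_{r+1}}{\min(\gamma,\gamma^2)}\right)^{1/(2r+1)}.
$$
*In particular, (3) holds for every instance.*

*Proof.* If $\lambda_{r+1}=0$, then $d_r=0$ by (2). Otherwise, use (13) and (14) with $t^{2r+1}=\delta^2/\min(\gamma,\gamma^2)$.

Then $\delta/t^r$ equals $\gamma\sqrt t$ if $\gamma\le1$, and $\sqrt{\gamma t}$ if $\gamma\ge1$. In both cases the three terms in (14) are at most $2\gamma t$, $4\gamma t$ and $\gamma t$. Thus $d_r\le7\gamma t$. Since $22(r+1)^4\le7.1^{2r+1}$ for all $r\ge1$, the first claim follows. For (3), take $\gamma=\|\Phi\|_\infty\ge1$. ∎

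**Theorem 2.** *Let $0<\gamma<1$, $0<t<1$ and $\varepsilon>0$, and let $r$ and $N$ be positive integers. There is an instance with $P>0$ and $\|\Phi-1\|_\infty\le\gamma$, with all poles and spectral zeros in $|z|<\varepsilon$, such that*
$$
\lambda_{r+1}\le\frac{128\,\gamma^2}{1-\gamma}\,t^{2r+1},\qquad d_N\ge\frac{4\gamma}\pi\arctan t-\varepsilon .
$$

*Proof.* Choose $M\ge3N/\varepsilon$. Contract $W_M$ slightly toward $\theta=0$, mollify it, and multiply it by a number slightly less than one. This gives a nonzero smooth even function $\psi$ of mean zero, supported in $I$, with
$$
\|\psi\|_\infty<1,\qquad\|\psi-W_M\|_1<\varepsilon/3 .
$$
For $\Phi_0=1+\gamma\psi$ we have $K\le\gamma^2/(1-\gamma)$.

Apply Proposition 5 with a tolerance smaller than both $\varepsilon/3$ and $\gamma(1-\|\psi\|_\infty)$. The resulting instance has all the stated properties except possibly the last, and it satisfies $\|\Phi-1-\gamma W_M\|_1<2\varepsilon/3$. Proposition 6 then gives $d_N\ge\gamma\mu(I)-\varepsilon$. ∎

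The degree $n$ in Theorem 2 depends on the parameters, and we do not estimate it. To combine the two theorems, define
$$
E_r(\gamma,t):=\sup\big\{d_r:\ \|\Phi-1\|_\infty\le\gamma,\ \ \lambda_{r+1}\le\gamma^2t^{2r+1}\big\},
$$
where the supremum is over instances of all sizes.

**Theorem 3.** *Let $0<t\le1$.*

*(i) If $0<\gamma\le\frac12$, then for every $r\ge1$,*
$$
\frac{\gamma t}7\le E_r(\gamma,t)\le50\,\gamma t .
$$

*(ii) If $0<\gamma<1$, then*
$$
\lim_{r\to\infty}E_r(\gamma,t)=\frac{4\gamma}\pi\arctan t .
$$

*Proof.* The upper bound in (i) is Theorem 1. For the lower bound, apply Theorem 2 with $t/7$ in place of $t$ and with $N=r$. The resulting instances are admissible because $128/(1-\gamma)\le256<7^3$. Let $\varepsilon\to0$ and use $\frac4\pi\arctan(t/7)\ge t/7$.

For (ii), first let $0<t'<t$. For large $r$ we have $128\,(t')^{2r+1}\le(1-\gamma)t^{2r+1}$. Theorem 2 then gives $E_r(\gamma,t)\ge\frac{4\gamma}\pi\arctan t'$.

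Next let $t''>t$, and apply Proposition 4 with parameter $t''$. Uniformly over the admissible instances,
$$
\frac{\delta^2}{(t'')^{2r}}\le22(r+1)^4\Big(\frac t{t''}\Big)^{2r}\longrightarrow0 .
$$
By (13) and (14), $\limsup_r E_r(\gamma,t)\le\frac{4\gamma}\pi\arctan t''$. Now let $t'$ and $t''$ tend to $t$. ∎

## 6 Some consequences for model reduction

### 6.1 Uniform approximation

For a Schur polynomial $a$ of degree $n$ and $0<\beta<1$, let $B=a/a_*$, and set
$$
v=\kappa(1+\beta B),\qquad\kappa=(1+\beta^2+2\beta a_n)^{-1/2}. \tag{18}
$$
Since $B$ is a Blaschke product with $B(0)=a_n$, the function $v$ has no zeros in the closed disc, and $\|v\|_2=1$. It therefore defines an instance, whose density is
$$
\Phi=\kappa^2(1+\beta^2+2\beta\operatorname{Re}B).
$$

The map $y\mapsto\Pi_+(By)$ is a partial isometry from $H^2_-$ onto
$$
H^2\ominus BH^2=\{p/a_*:\deg p<n\}.
$$
The Gram matrix of the basis $z^j/a_*$ is the $n\times n$ Toeplitz matrix $\Sigma_a$ with symbol $|a_*|^{-2}$. Multiplication by $a_*$ takes this basis to an orthonormal one. By Proposition 1,
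$$
P\ \text{ has the same eigenvalues as }\ \kappa^2\beta^2\,\Sigma_a^{-1}. \tag{19}
$$

We combine (19) with Landau's theorem [14], which states that any $n$ real numbers are the eigenvalues of some real symmetric $n\times n$ Toeplitz matrix.

**Theorem 4.** *Let $0<\beta<1$ and $\beta^2\ge\ell_1\ge\dots\ge\ell_n>0$. There is an instance of size $n$ with $\lambda_j=\ell_j$ for all $j$, such that every density $\Psi$ of degree less than $n$ satisfies*
$$
\|\log\Phi-\log\Psi\|_\infty\ge\log\frac{1+\beta}{1-\beta}.
$$
*Equality holds for a constant $\Psi$.*

*Proof.* Let $\Sigma$ be a real symmetric Toeplitz matrix with eigenvalues $1/\ell_j$. Put $\nu=1/(\Sigma^{-1})_{11}$, so that $\nu\ge1/\ell_1\ge\beta^{-2}$.

For each $s\in(-1,1)$, one further step of the Levinson recursion gives a Schur polynomial $a$ of degree $n$ with
$$
a_n=s,\qquad\Sigma=\nu(1-s^2)\Sigma_a .
$$
By (19), the corresponding instance (18) has
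$$
\lambda_j=\frac{\beta^2\nu(1-s^2)}{1+\beta^2+2\beta s}\;\ell_j .
$$
The factor multiplying $\ell_j$ equals $\beta^2\nu\ge1$ at $s=-\beta$, and it tends to $0$ as $s\to1$. Hence it equals $1$ for some $s$.

Since $B$ winds $n$ times around $\mathbb T$, the density $\Phi$ takes its extreme values $\kappa^2(1\pm\beta)^2$ alternately at $2n$ points. The constant $c=\kappa^2(1-\beta^2)$ gives equality. If some $\Psi$ did better, then $\Psi-c$ would alternate in sign at these points and so have at least $2n$ zeros. This is impossible, because its numerator would be a nonzero trigonometric polynomial of degree less than $n$. ∎

As an illustration, consider the singular values
$$
2.0170,\quad0.4184,\quad0.02585,\quad0.01858,\quad0.005741,\quad0.002466
$$
from which a reduction to degree four is inferred in [7, Section 6.1]. Divide them by $9$ and take $\beta=\frac12$. Theorem 4 gives an instance whose singular values are smaller and have the same ratios. Yet every density of degree at most five differs from its density by a factor of at least $3$ at some frequency. The reduction in [7] works well for the system considered there, but its uniform accuracy cannot be inferred from this decay.

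### 6.2 Removing a single state

The exponent $1/(2r+1)$ is already forced when $n=r+1$. In (18), take $\beta=\frac1{10}$ and $a(z)=(z-s)^n$, with $0<s<1$. Then $1/1.21\le\kappa^2\le1/0.81$ and $\|\Phi-1\|_\infty\le\frac12$.

In the variable $\zeta=(z-s)/(1-sz)$ we have
$$
B=\zeta^n,\qquad 1-sz=\frac{1-s^2}{1+s\zeta},\qquad d\mu(z)=\frac{1-s^2}{|1+s\zeta|^2}\,d\mu(\zeta).
$$
Therefore
$$
(\Sigma_a)_{11}=(1-s^2)^{1-2n}\int|1+s\zeta|^{2n-2}\,d\mu(\zeta)\ge(1-s^2)^{1-2n}.
$$
By (19),
$$
\lambda_{r+1}\le\frac{(1-s^2)^{2r+1}}{81}.
$$

Now let $\Psi$ have degree at most $r$, and put $c=\kappa^2(1+\beta^2)$. The function $\Phi-c=2\beta\kappa^2\operatorname{Re}\zeta^n$ has alternating signs on $2n$ arcs. By the zero count used above, on at least one of these arcs $\Psi-c$ never has the sign of $\Phi-c$. On that arc $|\Phi-\Psi|\ge|\Phi-c|$. Integrating over it gives
$$
d_r\ge2\beta\kappa^2\cdot\frac{1-s^2}4\cdot\frac1{\pi n}\ge\frac{1-s^2}{77(r+1)} .
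$$

Letting $s\to1$ shows that the exponent in (3) cannot be increased, even if the constant may depend on $n$ and $r$. Replacing $\lambda_{r+1}$ by the sum of all discarded singular values does not help either, since here only one is discarded.

### 6.3 The need for a bound on the density

Without a bound on $\Phi$, a small value of $\lambda_2$ gives no $L^1$ guarantee valid for all $n$. We always have $d_N\le1$, since $\Psi$ may be a small constant. We show that this trivial bound can be approached while $\lambda_2\to0$.

Let $0<c<1$, and let $\mathbf 1_I$ be the indicator function of $I$. Approximate $(\mathbf 1_I+W_M)/\mu(I)$ in $L^1$ by a smooth even function $\psi$ of mean one, supported in $I$, with $0\le\psi\le3/t$. For $\Phi_0=c+(1-c)\psi$ we have $K\le3/t$.

Proposition 5 with $r=1$ gives instances with $\lambda_2<384\,t^2$. By Proposition 6, they satisfy $d_N\ge(1-c)(1-N/M)$ up to an arbitrarily small error. Thus, for every $N$ and every $\varepsilon>0$, some instance has
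$$
\lambda_2<\varepsilon,\qquad d_N>1-\varepsilon .
$$

### 6.4 Comparison with other error bounds

If the weight $a_*$ in Proposition 1 is replaced by $1$, one obtains the Hankel singular values of the spectral factor. For these, the theory of Adamjan, Arov and Krein [15] and of Glover [16] gives uniform error bounds that are linear in the discarded values. Their squares are the eigenvalues of $PO$, where $O=F'OF+hh'$. They are therefore available from the CEE at the cost of one more Lyapunov equation.

By (6), the observability Gramian of $(h',F)$ with output weight $a_*$ is the identity. The numbers $\sqrt{\lambda_j}$ are thus frequency-weighted Hankel singular values in the sense of Enns [17]. Van Gestel, De Moor, Anderson and Van Overschee [18] showed that, for general weights, no constant multiple of the sum of the discarded values bounds the weighted uniform error of weighted balanced truncation. This is the closest negative result known to us.

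In the present setting the weight is tied to the model, and the lower bounds apply to every reduced model, however it is computed. The singular values of $P$ nevertheless give an $L^1$ guarantee that does not depend on the dimension, and Theorem 3 determines its strength.

## References

[1] R. E. Kalman, Realization of covariance sequences, *Proc. Toeplitz Memorial Conference*, Tel Aviv, 1981.

[2] T. T. Georgiou, Realization of power spectra from partial covariance sequences, *IEEE Trans. Acoust. Speech Signal Process.* 35 (1987), 438–449.

[3] C. I. Byrnes, A. Lindquist, S. V. Gusev and A. S. Matveev, A complete parameterization of all positive rational extensions of a covariance sequence, *IEEE Trans. Automat. Control* 40 (1995), 1841–1857.

[4] C. I. Byrnes, T. T. Georgiou and A. Lindquist, A generalized entropy criterion for Nevanlinna–Pick interpolation with degree constraint, *IEEE Trans. Automat. Control* 46 (2001), 822–839.

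[5] C. I. Byrnes and A. Lindquist, On the partial stochastic realization problem, *IEEE Trans. Automat. Control* 42 (1997), 1049–1070.

[6] A. Lindquist, Partial realization theory and system identification redux, arXiv:1706.05495.

[7] Y. Cui and A. Lindquist, A modified Riccati approach to analytic interpolation with applications to system identification and robust control, arXiv:1811.11348.

[8] Y. Cui and A. Lindquist, The Covariance Extension Equation: a Riccati-type approach to analytic interpolation, arXiv:2010.07081.

[9] Y. Cui, Using covariance extension equation to solve the Nevanlinna–Pick interpolation with degree constraint, arXiv:2405.15533.

[10] S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, *Contemp. Math.* 280 (2001), 47–51.

[11] S. Tikhonov and P. Yuditskii, Sharp Remez inequality, arXiv:1809.09726.

[12] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed., Cambridge University Press, 2004.

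[13] B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017), 1227–1248.

[14] H. J. Landau, The inverse eigenvalue problem for real symmetric Toeplitz matrices, *J. Amer. Math. Soc.* 7 (1994), 749–767.

[15] V. M. Adamjan, D. Z. Arov and M. G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, *Math. USSR Sbornik* 15 (1971), 31–73.

[16] K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, *Int. J. Control* 39 (1984), 1115–1193.

[17] D. F. Enns, Model reduction with balanced realizations: an error bound and a frequency weighted generalization, *Proc. 23rd IEEE Conf. Decision and Control*, 1984, 127–132.

[18] T. Van Gestel, B. De Moor, B. D. O. Anderson and P. Van Overschee, On frequency weighted balanced truncation: Hankel singular values and error bounds, *European J. Control* 7 (2001), 584–592.
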